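# Discarding ads in cascade auctions: lower bounds and algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In sponsored search auctions with ad/position-dependent cascade users, most ads can often be discarded before the allocation is computed. Farina and Gatti gave a polynomial-time rule that preserves the optimal welfare and, in their experiments, leaves logarithmically many of the $N$ ads. We study how much any efficient rule can guarantee in the worst case, when the number $K$ of slots is part of the input.

If the optimum must be preserved exactly, no polynomial-time rule always leaves $\mathrm{poly}(K)N^{1-\gamma}$ ads, for any $\gamma>0$, unless $\mathsf{P}=\mathsf{NP}$. Under the Exponential Time Hypothesis, none always leaves $2^{o(K)}$ ads. If a fraction $\varepsilon$ of the welfare may be lost, we show how to leave $O(K\log (K+1)/\sqrt{\varepsilon})$ ads. Unless $\mathsf{P}=\mathsf{NP}$, the exponent $1/2$ cannot be lowered, even at the price of an arbitrary polynomial in $K$.

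## 1 Introduction

A sponsored search auction selects a few ads from a large pool, and has little time to do so. In the *ad/position-dependent cascade* (APDC) model, a user scans the slots from the top. The probability of moving on depends both on the current slot and on the ad displayed there.

When the slot factors are all equal, dynamic programming finds the best allocation (Aggarwal et al. 2008; Kempe and Mahdian 2008). For general slot factors, Kempe and Mahdian gave a constant-ratio algorithm and a quasi-polynomial approximation scheme, and left NP-hardness open. Later work improved the ratios for the closely related problem of ranking products under random patience (Brubach et al. 2019; Chen, Li, and Yang 2020). Truthful approximations are also known for cascades with pair-specific click rates (Jiang, Gao, and Cai 2026).

Farina and Gatti (2016; 2017) proposed to shrink the pool first. Their DOMINATED-ADS algorithm removes every ad that is dominated by at least $K$ others. Their COLORED-ADS algorithm then finds the optimum in $2^{O(K)}\mathrm{poly}(N)$ time. On their test instances, the number of ads surviving the first step grows like $\log N$. This raises the question of whether a better rule could turn that observation into a guarantee. We know of no earlier worst-case lower bound for pruning in this model.

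The question belongs to the theory of kernelization (Bodlaender et al. 2009; Fortnow and Santhanam 2011; Dell and van Melkebeek 2014) and of its lossy variant (Lokshtanov et al. 2017). Kuhnle (2026) proves pruning lower bounds for submodular objectives by hiding a good set from the algorithm's queries. Here nothing can be hidden, since an ad is just two numbers and both are in the input.

**Original contributions.** We prove the following worst-case results.

- *Approximate pruning.* In polynomial time one can keep $O(K\log(K+1)/\sqrt\varepsilon)$ ads and a fraction $1-\varepsilon$ of the welfare. Unless $\mathsf P=\mathsf{NP}$, one cannot guarantee $\mathrm{poly}(K)\,\varepsilon^{-1/2+\gamma}$ ads for any $\gamma>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the same bound applies to the bit length of arbitrary efficiently computed summaries.
- *Exact pruning.* A polynomial-time guarantee of $\mathrm{poly}(K)N^{1-\gamma}$ ads implies $\mathsf P=\mathsf{NP}$. A guarantee of $2^{o(K)}$ ads contradicts the Exponential Time Hypothesis (ETH), while $\max\{K,2^{\gamma K}\}$ is attainable for every fixed $\gamma>0$. Under ETH, the running time of COLORED-ADS is also optimal up to the constant in the exponent.
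- *Pruning without reading the slot factors.* Such rules need $\Omega(K/\sqrt\varepsilon)$ ads, whatever their running time. Our algorithm is such a rule, so it is optimal among them up to a logarithmic factor.

The conditional bounds all come from one construction, in which an auction exactly simulates a one-register program that can consult large tables. The construction implies, in passing, that the allocation problem is NP-hard. Hardness alone would not limit pruning: Vertex Cover, for example, is NP-hard and yet has a kernel with linearly many vertices.

## 2 Problem formulation

We use the model of Farina and Gatti (2016). An auction consists of the following rational data:

- a set $\mathcal A$ of $N$ ads, and slots $1,\dots,K$ numbered from the top, with $K\le N$;
- for each ad $a$, its expected value per observation $\bar v_a\ge0$ (quality times value per click);
- for each ad $a$, its continuation probability $c_a\in[0,1]$;
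- for each slot $s$, its factorized prominence $\lambda_s\in[0,1]$, with $\lambda_K=0$.

Some optimal allocation fills every slot (Farina and Gatti 2016), so we take an allocation $\theta$ to be an injective map from slots to ads. The user reaches slot $s$ with probability $w_s(\theta)=\Lambda_sC_s(\theta)$, where

$$\Lambda_s=\prod_{i<s}\lambda_i,\qquad C_s(\theta)=\prod_{i<s}c_{\theta(i)}.$$

The social welfare is $\mathrm{SW}(\theta)=\sum_s w_s(\theta)\bar v_{\theta(s)}$. We write $\mathrm{OPT}(S)$ for its maximum over allocations using only ads in $S$, and $\mathrm{OPT}=\mathrm{OPT}(\mathcal A)$.

**Definition 1.** A set $S\subseteq\mathcal A$ with $|S|\ge K$ is *$\varepsilon$-safe* if $\mathrm{OPT}(S)\ge(1-\varepsilon)\mathrm{OPT}$. It is *safe* if it is $0$-safe.

All algorithms are deterministic. We impose no incentive constraint, so the lower bounds apply to truthful mechanisms as well.

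We identify ad $a$ with the line $\ell_a(y)=\bar v_a+c_ay$. The next identity is a form of the performance difference lemma for Markov decision processes (Kakade and Langford 2002).

**Lemma 1.** *Let $u_1,\dots,u_K$ be real numbers. Put $y_s=\lambda_su_{s+1}$ for $s<K$, and $y_K=0$. Every allocation satisfies*

$$\mathrm{SW}(\theta)-u_1=\sum_{s=1}^K w_s(\theta)\bigl(\ell_{\theta(s)}(y_s)-u_s\bigr).$$

*Proof.* For $s<K$ we have $w_s(\theta)c_{\theta(s)}y_s=w_{s+1}(\theta)u_{s+1}$, so the terms involving $u$ telescope. ∎

## 3 Limits of pruning

The proofs for this section are in Appendices A and B.

### 3.1 Approximate pruning analysis

**Theorem 1.** *Fix $d\ge 0$ and $\gamma\in(0,1/2]$. Unless $\mathsf P=\mathsf{NP}$, no algorithm running in time polynomial in the input length and in $1/\varepsilon$ returns, for every auction and every rational $\varepsilon\in(0,1)$, an $\varepsilon$-safe set of $O(K^d\varepsilon^{-1/2+\gamma})$ ads.*

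A safe set of $K$ ads always exists, so the obstacle is purely computational. Under a stronger hypothesis, it remains even if the algorithm may merge ads, change their parameters, or output something other than an auction.

**Theorem 2.** *Fix $d\ge0$ and $\gamma\in(0,1/2]$. Suppose that a polynomial-time algorithm maps an auction, a threshold $Z>0$ and $\varepsilon\in(0,1)$ to a string of $O(K^d\varepsilon^{-1/2+\gamma})$ bits. Suppose also that no string arises both from an input with $\mathrm{OPT}\ge Z$ and from an input with $\mathrm{OPT}<(1-\varepsilon)Z$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

For rules that do not read the prominences, no hypothesis is needed.

**Theorem 3.** *For every $K\ge4$ and $0<\varepsilon\le10^{-4}$ there is a set of ads in which every subset that is $\varepsilon$-safe for all choices of $\lambda_1,\dots,\lambda_{K-1}$ has at least $K/(800\sqrt\varepsilon)$ ads.*

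### 3.2 Exact pruning analysis

**Theorem 4.** *Fix $d\ge0$ and $\gamma\in(0,1]$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns a safe set of $O(K^dN^{1-\gamma})$ ads.*

In particular, unless $\mathsf P=\mathsf{NP}$, no efficient refinement of DOMINATED-ADS guarantees $\mathrm{poly}(K)\log N$ survivors.

**Theorem 5.** *Under ETH, no algorithm whose running time is $2^{o(K)}$ times a polynomial in the input length always returns a safe set of $2^{o(K)}$ ads.*

Two further consequences hold under ETH. First, an optimal allocation cannot be found within this running time, since its ads form a safe set. Second, let $K\le f(K)=2^{o(K)}$. No polynomial-time algorithm can always name even *one* ad whose removal preserves the optimum whenever $N>f(K)$, since it could be applied repeatedly.

### 3.3 The hard auctions

Theorems 1, 2, 4 and 5 rest on the following problem.

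**Definition 2.** A *table formula* of *width* $b$ has variables with values in $\{\pm1\}$ and consists of:

- clauses, each with one to three literals on distinct variables;
- $q$ table constraints, the $j$-th requiring a given tuple of $b$ distinct variables to belong to an explicitly listed nonempty table $T_j\subseteq\{\pm1\}^b$.

A *solution* satisfies all clauses and all table constraints. It *uses* one entry of each table. The *size* of the formula is the number of clauses plus $qb$. We take $b=0$ if $q=0$, and $b\ge1$ otherwise.

The size does not count the table entries. In our auctions each entry costs one ad but no slot.

**Lemma 2.** *Given an integer $n\ge1$ and a table formula of width $b$ and size at most $n$, one can construct an auction with $K=512n+1$ slots and a number $Z\in[1,2]$. The construction takes time polynomial in $n$ and $\sum_j|T_j|$. Each entry of each table has its own ad, and:*

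1. *if the formula has a solution, then $\mathrm{OPT}=Z$;*
2. *if $\mathrm{SW}(\theta)>Z-K^{-57}4^{-b}$, then there is a solution such that $\theta$ contains the ads of all the entries it uses.*

The register of the simulated program is a small deviation of the welfare generated below a slot. Two nearly identical ads competing for two slots form a binary variable. Many nearly identical ads competing for one slot form a table.

The lines of the table ads are tangent to a parabola, so choosing a wrong entry costs the *square* of its distance from the right one. This is why $2^b$ entries can be told apart at accuracy $4^{-b}/\mathrm{poly}(K)$, which gives the exponent $1/2$.

## 4 Algorithms

### 4.1 PEELED-ADS algorithm

The algorithm approximates the upper envelope of the lines $\ell_a$, removes the lines it used, and repeats $K$ times. This peeling scheme is due to Agarwal, Har-Peled, and Yu (2008), and the square root is the classical rate for approximating convex curves (Dudley 1974). The point specific to the cascade model is the choice of grid, which keeps the errors of the $K$ slots from accumulating.

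> **Algorithm 1: PEELED-ADS**(ads, $K$, $\varepsilon$)
>
> 1. Let $V=\max_a\bar v_a$, and let $h$ be the power of two in $(\sqrt\varepsilon/4,\sqrt\varepsilon/2]$.
> 2. If $V=0$, return any $K$ ads. If $N\le1/h$, return all ads.
> 3. Set $S\gets\emptyset$. Repeat $K$ times, or until $S=\mathcal A$:
>    - For $y\in[0,KV]$, let $a(y)$ maximize $\ell_a(y)$ over $\mathcal A\setminus S$. Break ties by larger $c_a$, then by index.
>    - Partition $[0,KV]$ into cells according to the pair
>    $$\Bigl(\lfloor\log_{1+h}(1+y/V)\rfloor,\ \lfloor\log_{1+h}(1+K(1-c_{a(y)}))\rfloor\Bigr).$$
>    - Choose one point $y$ in each nonempty cell, and add the corresponding ads $a(y)$ to $S$.
> 4. Return $S$.

**Theorem 6.** *For every rational $\varepsilon\in(0,1)$, PEELED-ADS runs in polynomial time and returns $O(K\log(K+1)/\sqrt\varepsilon)$ ads. The returned set is $\varepsilon$-safe for every choice of prominences.*

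The proof is in Appendix C. The guarantee concerns welfare only. The returned set depends on the bids, and we make no claim of truthfulness.

### 4.2 Exact pruning through COLORED-ADS

**Lemma 3.** *For every fixed $\gamma>0$, a safe set of at most $\max\{K,2^{\gamma K}\}$ ads can be found in polynomial time.*

*Proof.* If $N\le2^{\gamma K}$, keep all ads. Otherwise run the derandomized COLORED-ADS of Farina and Gatti (2016), and keep the ads of the optimal allocation it finds. Its running time is a polynomial times $2^{O(K)}\le N^{O(1/\gamma)}$. ∎

By Theorem 5, under ETH the exponential dependence on $K$ cannot be removed.

## 5 Conclusions and future work

Under standard hypotheses, efficient pruning in the APDC model has two sharp worst-case limits. Preserving the optimum requires a number of ads exponential in $K$. Losing a fraction $\varepsilon$ requires a number growing with exponent $1/2$ in $1/\varepsilon$, when factors polynomial in $K$ are allowed.

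The conditional bounds are asymptotic in $K$, so they do not conflict with the good behavior of DOMINATED-ADS observed with five or ten slots. Our hard auctions use prominences that oscillate close to $1$. It would be useful to know which restrictions on the prominences or on the bid distribution give provable logarithmic pruning. The logarithmic gap between Theorems 3 and 6 also remains.

# Appendix

## A The hard auctions

A *program* is a sequence of instructions with rational constants, acting on a register $z$ that starts at $0$. There are three kinds of instruction:

- $\mathrm{add}(\beta)$ performs $z\gets z+\beta$;
- $\mathrm{mul}(m,x)$ performs $z\gets m^xz$, where $m>0$ and $x$ is a variable with values in $\{\pm1\}$;
- $\mathrm{pick}(E)$ performs $z\gets mz+\beta$ for a pair $(m,\beta)$ chosen from a finite nonempty set $E$, where all $m>0$.

An *execution* fixes the value of each variable and the choice at each pick. Its *output* is the final value of $z$. The constants $\beta$ are the *intercepts* of the program.

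A program is *$\delta$-flat* if $|\ln m|\le\delta$ for all its constants $m$. It is *balanced* if, for each variable, the constants $m$ at its occurrences have product $1$. It is *simple* if it is balanced and each variable occurs exactly twice.

We pass from table formulas to balanced programs, then to simple programs, and finally to auctions. Each step is explicit and takes polynomial time.

### A.1 From table formulas to balanced programs

**Lemma 4.** *Let $0<\eta\le1/10$ be rational. A table formula of width $b$ and size at most $n$ yields a balanced $4\eta$-flat program of length $32n$, with intercepts of absolute value at most $2$. The program has one pick per table and one pair per entry.*

*Call an execution accepting if its assignment is a solution and each pick chooses the entry used by that solution. Accepting executions have output $0$. All others have output at most $-\eta^34^{-b}$.*

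*Proof.* We use a conjugation trick in the style of register programs (Ben-Or and Cleve 1992). The sequence

$$\mathrm{mul}(m_1^{-1},x_1),\dots,\mathrm{mul}(m_r^{-1},x_r),\ \mathrm{add}(\beta),\ \mathrm{mul}(m_1,x_1),\dots,\mathrm{mul}(m_r,x_r)$$

is balanced, has length $2r+1$, and performs

$$z\gets z+\beta\prod_{i=1}^r m_i^{x_i}.\tag{1}$$

**Clauses.** Let $m=1+\eta$. To a literal that is false when $x=\sigma$, associate the factor $\sigma(m^x-m^{-\sigma})$. This factor is $0$ if the literal is true, and $m-1/m\ge\eta$ if it is false.

The block of a clause subtracts the product of its factors from $z$. It therefore subtracts $0$ if the clause is satisfied, and at least $\eta^3$ otherwise. Expanding the product gives operations of the form (1) with $|\beta|\le m^3\le2$. Their total length is at most $1+3\cdot3+3\cdot5+7=32$.

**Addresses.** For $1\le i\le b$ let $m_i=1-\eta2^{-i}$. For $\alpha\in\{\pm1\}^b$ let $X(\alpha)=\prod_im_i^{\alpha_i}$.

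Put $\tau_i=-\ln m_i$. Then $\eta2^{-i}\le\tau_i\le\eta2^{1-i}$, so $X(\alpha)\in[1/2,2]$. Since $m_{i+1}^2\ge m_i$, we have $\tau_i\ge2\tau_{i+1}$, and hence $\sum_{j>i}\tau_j\le\tau_i-\tau_b$.

Considering the first coordinate at which two distinct tuples differ gives $|\ln X(\alpha)-\ln X(\alpha')|\ge2\tau_b$. Therefore

$$|X(\alpha)-X(\alpha')|\ge\eta2^{-b}\qquad(\alpha\ne\alpha').\tag{2}$$

**Tables.** Consider a constraint with table $T$, and let $X$ denote the value of $X(\cdot)$ on its tuple of variables. Its block does the following, in order:

1. add $X$ to the register;
2. pick from $\{(1+2\eta Y,\,-\eta Y^2):Y=X(\alpha),\ \alpha\in T\}$;
3. add $-X$;
4. add $-\eta X^2$.

Steps 1, 3 and 4 have the form (1), the last with constants $m_i^2$. The block is $4\eta$-flat, has intercepts of absolute value at most $1$, and has length $6b+4\le32b$. It maps $z$ to

$$(1+2\eta Y)(z+X)-\eta Y^2-X-\eta X^2=(1+2\eta Y)z-\eta(X-Y)^2.$$

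The subtracted term is $0$ if the chosen entry equals the tuple. Otherwise it is at least $\eta^34^{-b}$, by (2).

**Output.** Concatenate all blocks and pad with $\mathrm{add}(0)$. Each block multiplies the register by a number at least $1$ and subtracts a nonnegative penalty. The register thus stays nonpositive, and the output is at most minus the sum of the penalties. All penalties vanish exactly in the accepting executions, whose output is $0$. ∎

### A.2 From balanced programs to simple programs

We replace each variable by a cycle of copies, as in the usual reduction of occurrences for SAT (Tovey 1984). The equality of the copies must be enforced without leaving any trace in the register.

**Lemma 5.** *Let $P$ be a balanced $\delta$-flat program of length $L\ge1$, with intercepts of absolute value at most $2$. Assume that $\delta>0$ is rational and $\delta L^2\le1/30$. There is a simple $5\delta L$-flat program $P'$ of length $16L$, with the same picks and with intercepts of absolute value at most $12/\delta^2$, such that:*

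1. *every execution of $P$ has a counterpart in $P'$ with the same choices at the picks and the same output;*
2. *every other execution of $P'$ has output at most $-1$.*

*Proof.* Put $\nu=1+4\delta L$ and $H=3/\delta^2$. Then $2\delta L\le\ln\nu\le4\delta L$.

**The equality test.** Let $\ln\mu$ and $\ln\mu'$ have the same sign, with absolute values in $[\delta L,5\delta L]$. For variables $x,x'$, put $M=\mu^x(\mu')^{x'}$. Let $M_-$ and $M_+$ be its smallest and largest possible values. Both lie in $[1/2,2]$.

If $x=x'$, then $M\in\{M_-,M_+\}$. If $x\ne x'$, then $\ln M$ is at distance at least $2\delta L$ from both $\ln M_-$ and $\ln M_+$. In that case $M$ is at distance at least $\delta L$ from both $M_-$ and $M_+$.

With a fresh variable $\xi$, define $\mathrm{tie}(\mu,x;\mu',x')$ as the eight instructions

$$\mathrm{add}(\beta_0),\ \mathrm{mul}(\nu^{-1},\xi),\ \mathrm{add}(\beta_1),\ \mathrm{mul}(\mu,x),\ \mathrm{mul}(\mu',x'),\ \mathrm{add}(\beta_2),\ \mathrm{mul}(\nu,\xi),\ \mathrm{add}(\beta_3).$$

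Writing $U=\nu^\xi$, they map $z$ to $Mz+\beta_0M+\beta_1MU+\beta_2U+\beta_3$. Choose

$$\beta_0=-H(\nu+\nu^{-1}),\quad\beta_1=2H,\quad\beta_2=-H(M_++M_-),\quad\beta_3=H(\nu^{-1}M_++\nu M_-).$$

These numbers have absolute value at most $4H$. The tie then maps $z$ to $Mz-\pi$, where

$$\pi=H\bigl[(U-\nu^{-1})(M_+-M)+(\nu-U)(M-M_-)\bigr].$$

The penalty $\pi$ is zero when $(\xi,M)$ equals $(1,M_+)$ or $(-1,M_-)$. In all other cases,

$$\pi\ge H(\nu-\nu^{-1})\delta L\ge12L^2.$$

Thus $\pi=0$ forces $x=x'$. Conversely, when $x=x'$, exactly one value of $\xi$ gives $\pi=0$.

**Replacing a variable.** Let the occurrences of $x$ be $\mathrm{mul}(m_1,x),\dots,\mathrm{mul}(m_r,x)$. Put $\omega_i=\nu\,m_1\cdots m_i$ for $0\le i\le r$. Flatness gives $\ln\omega_i\in[\delta L,5\delta L]$, and balance gives $\omega_r=\omega_0$.

Introduce variables $x_1,\dots,x_r$ and $x'_1,\dots,x'_r$, and write $x_0$ for $x_r$. Replace the $i$-th occurrence of $x$ by

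$$\mathrm{tie}(\omega_{i-1}^{-1},x_{i-1};\nu^{-1},x'_i),\qquad\mathrm{tie}(\nu,x'_i;\omega_i,x_i).$$

Do this for all variables, and pad with $\mathrm{add}(0)$. Every new variable occurs twice, with reciprocal constants. The resulting program $P'$ is therefore simple, and it satisfies the stated bounds.

**Executions without penalties.** If all penalties vanish, all copies of $x$ share one value, which we assign to $x$. The $i$-th replacement then multiplies the register by exactly $(\omega_i/\omega_{i-1})^x=m_i^x$. Every execution of $P$ arises in this way, which proves part 1.

**Executions with penalties.** Regard each tie as the single map $z\mapsto Mz-\pi$. The output is a sum of at most $L$ original intercepts and of the negated penalties, each multiplied by the slopes of the later maps.

There are at most $2L$ maps apart from padding, and the logarithm of each slope has absolute value at most $10\delta L$. Since $20\delta L^2\le2/3<\ln2$, every product of these slopes lies in $[1/2,2]$. If some penalty is positive, the output is thus at most $4L-6L^2\le-1$. ∎

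### A.3 From simple programs to auctions

**Lemma 6.** *Let $K\ge100$ and $\zeta=K^{-8}$. Let $P$ be a simple $\zeta$-flat program of length $K-1$, with intercepts of absolute value at most $\zeta$. There are an auction with $K$ slots and a number $Z\in[1,2]$ such that each pair of each pick has its own ad, and:*

1. *the executions of $P$ correspond bijectively to a family of allocations, called regular;*
2. *a regular allocation contains the ads of the chosen pairs, and its welfare is $Z$ plus the output;*
3. *every other allocation has welfare at most $Z-\zeta$.*

*Proof.* Assign the instructions to slots $K-1,K-2,\dots,1$, in order of execution. Partition these slots into *groups*. Each add or pick forms a group by itself, and the two occurrences of a variable form a group together. Number the groups from $1$, and let $g(s)\le K-1$ be the group of slot $s$.

**One tangent per group.** Define

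$$F(y)=1+\frac1K+\Bigl(1-\frac2K\Bigr)(y-1)+\frac{(y-1)^2}2,$$

and put

$$\rho_g=1+\frac g{K^2},\qquad f_g=F(\rho_g),\qquad\kappa_g=F'(\rho_g).$$

These numbers satisfy

$$1\le\rho_g\le1+\frac1K,\qquad1+\frac1K+\frac1{2K^2}\le f_g\le1+\frac2K,\qquad1-\frac2K\le\kappa_g\le1-\frac1K.\tag{3}$$

For distinct groups $g,g'$ we have

$$f_g+\kappa_g(\rho_{g'}-\rho_g)=f_{g'}-\frac{(\rho_{g'}-\rho_g)^2}2\le f_{g'}-\frac1{2K^4}.\tag{4}$$

**Prominences.** Put $u_s=f_{g(s)}$ for $s<K$, $u_K=1+1/K$, and $Z=u_1$. For $s<K$ set

$$\lambda_s=\rho_{g(s)}/u_{s+1}.$$

By (3), $(1+2/K)^{-1}\le\lambda_s\le1$. In the notation of Lemma 1, we have $y_s=\rho_{g(s)}$ for $s<K$, and $y_K=0$.

Let $W_s=\prod_{i<s}\lambda_i\kappa_{g(i)}$. Then

$$W_s\ge\Bigl(\frac{1-2/K}{1+2/K}\Bigr)^K\ge\frac1{60},$$

because the middle expression increases with $K$ and already exceeds $1/60$ at $K=10$.

**Ads.** An ad of group $g$ with *data* $(m,o)$ is the ad with line

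$$\ell(y)=f_g+m\kappa_g(y-\rho_g)+o.$$

We create the following ads:

- for $\mathrm{add}(\beta)$ in slot $s$, one ad of group $g(s)$ with data $(1,\beta/W_s)$;
- for $\mathrm{pick}(E)$ in slot $s$, one ad of group $g(s)$ with data $(m,\beta/W_s)$ for each $(m,\beta)\in E$;
- for a variable occurring with constants $m$ and $1/m$, two ads of its group, with data $(m,0)$ and $(1/m,0)$;
- one *terminal* ad, with $\bar v=u_K$ and $c=0$.

There are at least $K$ ads. Every nonterminal ad has $|o|\le60\zeta$ and $|m-1|\le2\zeta$. By (3), its continuation probability $c=m\kappa_g$ lies in $[0.9,1]$. Its value $\bar v=f_g-c\rho_g+o$ satisfies

$$0<\frac1{2K^2}-60\zeta\le\bar v\le\frac12.$$

The auction is therefore valid.

**Regular allocations.** Call slot $s<K$ *correct* if it holds an ad of group $g(s)$. Call slot $K$ correct if it holds the terminal ad. An allocation is *regular* if all its slots are correct.

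A regular allocation chooses one pair for each pick, and one of two arrangements for the two ads of each variable. The two arrangements give the slopes prescribed by $x=1$ and by $x=-1$. This is the bijection of part 1.

Let $\theta$ be regular. Suppose that the instruction in slot $s$ acts as $z\mapsto m_sz+\beta_s$ in the corresponding execution. For $s<K$,

$$\ell_{\theta(s)}(y_s)-u_s=\frac{\beta_s}{W_s},\qquad w_s(\theta)=W_s\prod_{i<s}m_i.$$

The term of slot $K$ in Lemma 1 is zero. Hence

$$\mathrm{SW}(\theta)-Z=\sum_{s<K}\beta_s\prod_{i<s}m_i,$$

which is the output of the execution. This proves part 2.

**Other allocations.** In a correct slot, $\ell_{\theta(s)}(y_s)-u_s\le60\zeta$. In an incorrect slot, this difference is at most $-1/(3K^4)$, as the three possible cases show:

- for an ad of another group in a slot $s<K$, (4) bounds it by $-1/(2K^4)+2\zeta/K+60\zeta$;
- for the terminal ad in a slot $s<K$, (3) bounds it by $-1/(2K^2)$;
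- for a nonterminal ad in slot $K$, it equals $\bar v-u_K\le-1/2$.

Let $s$ be the topmost incorrect slot. All slots above it are correct, so $w_s(\theta)\ge W_s\exp(-K\zeta)\ge1/100$. Every reach probability lies in $[0,1]$. Lemma 1 now gives

$$\mathrm{SW}(\theta)-Z\le60K\zeta-\frac1{300K^4}\le-\zeta.\qquad∎$$

### A.4 Proof of Lemma 2

Set $L=32n$, $K=16L+1$, $\delta=K^{-9}$ and $\eta=K^{-10}$. Then

$$4\eta\le\delta,\qquad\delta L^2\le1/30,\qquad5\delta L\le K^{-8}.$$

Lemmas 4 and 5 give a simple $K^{-8}$-flat program of length $K-1$. Its intercepts have absolute value at most $12K^{18}\le K^{19}$.

Multiply all intercepts by $K^{-27}$. This multiplies every output by $K^{-27}$ and makes Lemma 6 applicable. All numbers involved have bit length polynomial in $n$.

An allocation that comes from an accepting execution has welfare exactly $Z$. It contains the ads of the entries used by the corresponding solution. Every other allocation falls short of $Z$ by at least

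$$\min\{K^{-27}\eta^34^{-b},\ K^{-27},\ K^{-8}\}=K^{-57}4^{-b}.$$

Both claims follow. ∎

## B Limits of pruning

For an auction from Lemma 2, put $\varepsilon_0=K^{-58}4^{-b}$. Since $Z\le2$, we have $(1-\varepsilon_0)Z>Z-K^{-57}4^{-b}$. This gives two facts:

- **(F1)** If the formula has a solution and $S$ is $\varepsilon_0$-safe, then some solution uses only entries whose ads are in $S$.
- **(F2)** If the formula has no solution, then $\mathrm{OPT}<(1-\varepsilon_0)Z$.

For $0<\gamma\le1/2$ we also have

$$K^d\varepsilon_0^{-1/2+\gamma}\le K^{d+29}(2^b)^{1-2\gamma}.\tag{5}$$

The proofs of Theorems 1 and 5 prune the self-reduction tree of SAT. This technique is familiar from the study of sparse sets (Mahaney 1982). Chen, Flum, and Müller (2011) used self-reduction to exclude restricted kernels under $\mathsf P\ne\mathsf{NP}$.

### Proof of Theorem 1

Suppose that the algorithm exists. Let $\Phi$ be a 3-CNF formula with variables $x_1,\dots,x_p$ and at most $p$ clauses. Adding unused variables lets us assume this form and take $p$ large. Fix an integer $D$ with $2\gamma D>2d+58$, and let $t=2^r$ be the least power of two that is at least $p^D$.

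For $i=0,\dots,p$ we compute a list of at most $t$ assignments to $x_1,\dots,x_i$. The invariant is that, if $\Phi$ is satisfiable, some member of the list extends to a satisfying assignment. We start with the empty assignment, and we reject if the list ever becomes empty.

In round $i\ge1$, extend each member by both values of $x_i$. Label the at most $2t$ resulting assignments $\alpha_k$ by distinct tuples $k\in\{\pm1\}^{r+1}$.

Build a table formula with the clauses of $\Phi$ and a tuple $\mathbf k$ of $r+1$ new variables. For each $j\le i$, constrain $(\mathbf k,x_j)$ by the table

$$T_j=\{(k,\alpha_k(x_j)):k\text{ is a label}\}.$$

The solutions are exactly the satisfying assignments of $\Phi$ that extend some $\alpha_k$, together with $\mathbf k=k$. The width is $b=r+2$, so $2^b=4t$. The size is at most $n=p(r+3)$, so $K\le p^2$ for large $p$.

Apply Lemma 2 and run the assumed algorithm with $\varepsilon=\varepsilon_0$. This takes time polynomial in $p$, since both the number of entries and $1/\varepsilon_0$ are polynomial in $p$. By (5), the returned set has size

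$$O(p^{2d+58}t^{1-2\gamma}),$$

which is at most $t$ for large $p$.

Keep $\alpha_k$ exactly when the ad of its entry in $T_1$ is returned. At most $t$ assignments remain, and (F1) preserves the invariant.

After round $p$, test the remaining assignments. This decides 3-SAT in polynomial time. ∎

### Proof of Theorem 2

We use a special case of the Complementary Witness Lemma of Dell and van Melkebeek (2014), which builds on Fortnow and Santhanam (2011).

> Let $\mathcal L$ be a language and $t(s)$ a positive, polynomially bounded integer function. Suppose that a polynomial-time algorithm maps every tuple of at most $t(s)$ strings of length at most $s$ to a string of $O(t(s)\log t(s))$ bits that determines whether some member of the tuple is in $\mathcal L$. Then $\mathcal L\in\mathsf{coNP/poly}$.

Take $\mathcal L$ to be Hamiltonian Path, with graphs given by adjacency matrices. Take $t=s^D$ for an integer $D$ with $2\gamma D\ge3d+90$.

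Decide malformed inputs and edgeless graphs directly, and record in one bit whether any of them is a yes-instance. Divide the remaining graphs into at most $s$ classes according to their number $p$ of vertices.

Within a class, label the graphs by tuples of at most $\lceil\log_2t\rceil$ bits. Introduce a tuple $\mathbf k$ of variables for a label, and tuples $\mathbf v_1,\dots,\mathbf v_p$ of $\lceil\log_2p\rceil$ variables each. For every $i<j$, a table on $(\mathbf k,\mathbf v_i,\mathbf v_j)$ requires that:

- $\mathbf k$ labels a graph of the class;
- $\mathbf v_i$ and $\mathbf v_j$ name distinct vertices of that graph;
- these vertices are adjacent if $j=i+1$.

The tables are nonempty and have polynomially many entries. The formula has a solution exactly when some graph of the class has a Hamiltonian path. Its width satisfies $2^b\le8s^2t$. Its size is at most $n=p^2b$, so $K\le s^3$ for large $s$.

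Apply Lemma 2, and run the assumed algorithm with threshold $Z$ and accuracy $\varepsilon_0$. By part 1 of Lemma 2 and (F2), its output determines whether the formula has a solution.

By (5), a self-delimiting concatenation of the outputs for all classes has length

$$O(s\cdot s^{3d+87}\cdot s^2t^{1-2\gamma})=O(t).$$

Hence Hamiltonian Path, and with it all of $\mathsf{NP}$, lies in $\mathsf{coNP/poly}$. ∎

### Proof of Theorem 3

Let $R=\lfloor1/(100\sqrt\varepsilon)\rfloor\ge1$. For each *type* $r\in\{\frac14+\frac i{4R}:0\le i\le R\}$, create $K$ copies of the ad

$$\ell_r(y)=\frac{3-r^2}{2K}+\Bigl(1-\frac{1-r}K\Bigr)y.$$

For $y\in[0,1/2]$ and any types $r,r'$, direct calculation gives

$$y+\frac1K\le\ell_r(y)\le y+\frac3{2K},\qquad\ell_r(r)-\ell_{r'}(r)=\frac{(r-r')^2}{2K}.\tag{6}$$

Fix a type $r$. Starting from $y_K=0$, define, from the bottom slot upward,

$$u_s=\max_{r'}\ell_{r'}(y_s),\qquad y_{s-1}=\min\{r,u_s\},\qquad\lambda_{s-1}=y_{s-1}/u_s.$$

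For these prominences every term in Lemma 1 is nonpositive. All terms can be made zero at once, since each type has $K$ copies. Thus $\mathrm{OPT}=u_1\le1$.

By (6), $y_s\ge\min\{r,(K-s)/K\}$, so $y_s=r$ for $s\le K/2$. Also, $\lambda_s\ge(1+6/K)^{-1}$ for $s<K$, and every continuation probability is at least $1-1/K$. Every allocation therefore satisfies

$$w_s(\theta)\ge\tfrac12\exp(-3)\ge\tfrac1{50}\qquad(s\le K/2).$$

Suppose that $S$ has fewer than $K/8$ copies of type $r$. In any allocation from $S$, at least $\lfloor K/2\rfloor-K/8\ge K/4$ of the slots $s\le K/2$ hold another type. By Lemma 1 and (6), the loss in welfare is at least

$$\frac K4\cdot\frac1{50}\cdot\frac1{32KR^2}=\frac1{6400R^2}>\varepsilon\ge\varepsilon\,\mathrm{OPT}.$$

A set that is $\varepsilon$-safe for all prominences thus has at least $K/8$ copies of every type. Its size is at least $(R+1)K/8\ge K/(800\sqrt\varepsilon)$. ∎

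### Proof of Theorem 4

Apply the assumed algorithm repeatedly, until it removes no ad. This takes at most $N$ runs and preserves the optimum. The final number $N'$ of ads satisfies $N'=O(K^d(N')^{1-\gamma})$, so $N'=O(K^{d/\gamma})$. A safe set is $\varepsilon$-safe for every $\varepsilon$, so Theorem 1 gives $\mathsf P=\mathsf{NP}$. ∎

### Proof of Theorem 5

By the Sparsification Lemma (Impagliazzo, Paturi, and Zane 2001), ETH implies that 3-CNF formulas with $p$ variables and at most $p$ clauses cannot be decided in time $2^{o(p)}$.

Given such a formula $\Phi$, we maintain a list of partial assignments with the invariant used in the proof of Theorem 1. In round $i$, extend every member by both values of $x_i$. Build a table formula from the clauses of $\Phi$ and a single constraint on $(x_1,\dots,x_i)$, whose table is the extended list itself. Its size is at most $n=2p$, so Lemma 2 gives an auction with $K=1024p+1$ slots.

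Run the assumed algorithm, and keep the members whose ads are returned. A safe set is $\varepsilon_0$-safe, so (F1) preserves the invariant.

Every list has $2^{o(K)}=2^{o(p)}$ members, and so every round takes time $2^{o(p)}$. After $p$ rounds, testing the final list decides $\Phi$. The total time is $2^{o(p)}$, contradicting ETH. ∎

## C PEELED-ADS algorithm

### Proof of Theorem 6

The cases handled in Line 2 are immediate, so assume $V>0$ and $N>1/h$.

**Size and time.** Let $J=\lfloor\log_{1+h}(K+1)\rfloor$. Both coordinates of a cell lie in $\{0,\dots,J\}$. The first is nondecreasing in $y$. The second is nonincreasing, because the slope of an upper envelope of lines is nondecreasing.

Each round therefore has at most $2J+1$ nonempty cells, and

$$K\le|S|\le K(2J+1)=O(K\log(K+1)/\sqrt\varepsilon).$$

The cells are intervals. Their boundaries inside $[0,KV]$ are breakpoints of the envelope or points $V((1+h)^i-1)$ with $i\le J$. Since $J=O(N\log(K+1))$, they can be computed exactly in polynomial time.

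**Substitutes for a discarded ad.** Let $a$ be an ad outside the final set $S$, and let $y\in[0,KV]$. We claim that every round selects an ad $a'$ with

$$\ell_a(y)-\ell_{a'}(y)\le h^2(V+y)\Bigl(1-c_{a'}+\frac1K\Bigr).\tag{7}$$

Let $y'$ be the point chosen in the cell of $y$. Put $a'=a(y')$ and $a''=a(y)$. Then $\ell_a(y)\le\ell_{a''}(y)$ and $\ell_{a''}(y')\le\ell_{a'}(y')$, so

$$\ell_a(y)-\ell_{a'}(y)\le(c_{a''}-c_{a'})(y-y').$$

Since $y$ and $y'$ share a cell, $|y-y'|\le h(V+y)$ and $|c_{a''}-c_{a'}|\le h(1-c_{a'}+1/K)$. This proves (7).

All $K$ rounds take place, because $a$ is never selected, and different rounds select different ads. So $S$ contains $K$ distinct ads satisfying (7).

**Repairing an optimal allocation.** Fix any prominences and an optimal allocation $\theta^*$. Define $y_K=0$, $u_s=\ell_{\theta^*(s)}(y_s)$ and $y_{s-1}=\lambda_{s-1}u_s$. Then $u_1=\mathrm{OPT}$ and $0\le y_s\le KV$. Moreover,

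$$\Lambda_sy_s=\sum_{j>s}\Lambda_j\,\bar v_{\theta^*(j)}\prod_{s<i<j}c_{\theta^*(i)}\le\mathrm{OPT}.$$

To see the inequality, move the ads below slot $s$ to the top and fill the remaining slots arbitrarily. The resulting welfare is at least the displayed sum, because $\Lambda_{j-s}\ge\Lambda_j$. Since also $V\le\mathrm{OPT}$, we obtain $\Lambda_s(V+y_s)\le2\,\mathrm{OPT}$.

Replace the discarded ads of $\theta^*$ one at a time. In slot $s$, use an ad of $S$ that satisfies (7) for $a=\theta^*(s)$ and $y=y_s$. One of the $K$ candidates is always available, since the other slots hold only $K-1$ ads.

Let $\theta$ be the resulting allocation. Lemma 1 and (7) give

$$\begin{aligned}\mathrm{OPT}-\mathrm{SW}(\theta)&\le h^2\sum_s\Lambda_s(V+y_s)\,C_s(\theta)\Bigl(1-c_{\theta(s)}+\frac1K\Bigr)\\&\le2h^2\,\mathrm{OPT}\Bigl(\sum_sC_s(\theta)(1-c_{\theta(s)})+1\Bigr).\end{aligned}$$

The remaining sum telescopes to $1-\prod_sc_{\theta(s)}\le1$. The loss is therefore at most $4h^2\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. ∎
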